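# Removing the Factor e from Count-Min and Ada-Sketches by Random Pre-Emphasis

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ada-Sketches multiply each update by a time-dependent gain before adding it to a Count-Min sketch, and divide the gain out at query time. Recent counts become more accurate at the expense of old ones. We ask whether pre-emphasis can instead improve the guarantee at all times simultaneously, and by how much.

We give each key a vector of gains, one per row, drawn uniformly from a simplex by an ideal hash function. With the same array and the same number of counter accesses, the worst-case error bound falls at every time, by a factor that is at least 2 and tends to $e$ with the depth. The usual $(\epsilon,\delta)$ guarantee then needs $(1+o(1))\,\epsilon^{-1}\ln(1/\delta)$ counters in place of $e\,\epsilon^{-1}\ln(1/\delta)$.

We prove that the constant 1 is optimal among all linear sketches of nonnegative real-valued streams, with arbitrary estimators, as $\epsilon,\delta\to0$ over a large enough universe. We also find the leading term when each time step has its own volume, tolerance and failure probability, provided the volumes are large compared with the tolerances.

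## 1. INTRODUCTION AND MOTIVATION

Systems that predict clicks or monitor traffic need to know how often an item occurred at a given time. There are too many (item, time) pairs to store, so the counts are commonly kept in a Count-Min Sketch (CMS) [3]. Its standard dimensions are $\lceil e/\epsilon\rceil$ columns and $\lceil\ln(1/\delta)\rceil$ rows. Under a fixed memory budget, the constant in this formula multiplies the error that can be promised.

Recent counts usually matter most. Hokusai [9] therefore gives recent time steps larger sketches. Shrivastava, König and Bilenko [14] obtained a similar effect in a single array by borrowing pre-emphasis from Dolby noise reduction. Their Ada-CMS multiplies an update at time $t$ by an increasing function $f(t)$ and divides the answer by $f(t)$.

This moves error from one time to another. In Section 4.2.3 of [14], the authors design $f$ so that the error bound never exceeds $\gamma$ times that of CMS. They set aside $\gamma<1$, because it would improve on a nearly optimal sketch at all times at once. For gains that depend only on time they are right, since the time with the smallest gain cannot benefit. However, pre-emphasis works with any gain that can be recomputed at query time. This suggests a question:

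*Can pre-emphasis achieve $\gamma<1$? If so, how far can it go, and could a different kind of linear sketch go further?*

**Our Contributions:** We show that $\gamma$ can approach $1/e$, and that no linear sketch is asymptotically smaller than the resulting one.

1. With any depth $d$, width $w$ and emphasis $f$, independent random gains multiply the Ada-CMS error bound by
$$\gamma_d=\frac{(d!)^{1/d}}{d+1}$$
at every time and every confidence level (Theorem 1). We have $\gamma_d\le1/2$ and $\gamma_d\to1/e$. At the depth used in the experiments of [14], $\gamma_4<0.443$.

2. Suppose time $t$ has volume at most $V_t$, and its counts are wanted within $\tau_t$ with failure probability $\delta_t$. As the $\delta_t$ tend to zero, pre-emphasis achieves this with
$$(1+o(1))\sum_t\frac{V_t}{\tau_t}\ln\frac1{\delta_t}$$
counters (Theorem 2).

3. Every linear sketch of real-valued streams needs this many counters, up to a factor $1-o(1)$, if the universe is large and each $V_t/\tau_t$ is large compared with the logarithm of the number of time steps (Theorem 3). The matrix may be dense and signed, and the estimator is arbitrary.

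For the usual $(\epsilon,\delta)$ guarantee, with $\epsilon,\delta\to0$ and at least $1/(\epsilon^2\delta)$ items, the picture is as follows.

| Sketch | Counters, in units of $\epsilon^{-1}\ln(1/\delta)$ |
|---|---|
| CMS and Ada-CMS, published parameters | $e\approx2.718$ |
| CMS and Ada-CMS, best shape, ideal hashing | at least $1/\ln^22\approx2.081$ |
| This paper, ideal hashing for the gains | $1$ |
| Any linear sketch (this paper) | at least $1$ |

## 2. REVIEW

### 2.1 Notation

Items are $i\in\{1,\dots,N\}$ and times are $t\in\{1,\dots,T\}$. A *key* is a pair $j=(i,t)$. Its count $c_j=c_i^t$ is a nonnegative real number. The volume at time $t$ is $C^t=\sum_ic_i^t$. For a positive function $f$, the emphasized volume is
$$W=\sum_tf(t)C^t.$$

A *linear sketch with $m$ counters* stores $Ac$, where $A$ is a random real matrix with $m$ rows, drawn independently of the stream. An estimate $\hat c_j$ may be any measurable function of $Ac$ and the sketch's randomness. We count counters and do not charge for randomness. *Ideal hashing* means that the hash values of different keys are mutually independent.

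### 2.2 Existing Method: Ada-CMS

Ada-CMS keeps a $d\times w$ array $M$. Its hash functions $h_1,\dots,h_d$ are drawn independently from a pairwise independent family. An increment $\Delta$ to $j=(i,t)$ adds $f(t)\Delta$ to each $M(r,h_r(j))$, and the estimate is $\min_rM(r,h_r(j))/f(t)$. The choice $f\equiv1$ is CMS.

The estimate is never too small, and Markov's inequality in each row gives
$$\Pr[\hat c_j-c_j>z]\le\left(\frac{W}{w f(t)z}\right)^d.\tag{1}$$
We say that a sketch has the *$(\epsilon,\delta)$ guarantee* if, for every stream and every key $j=(i,t)$,
$$\Pr\big[c_j\le\hat c_j\le c_j+\epsilon W/f(t)\big]\ge1-\delta.\tag{2}$$
By (1), $w=\lceil e/\epsilon\rceil$ and $d=\lceil\ln(1/\delta)\rceil$ suffice. Theorem 1 of [14] follows by applying Cauchy–Schwarz to $W$.

### 2.3 Shortcomings of Ada-CMS

**1. One collision can spoil a row.** A key contributes the same amount to every row. A stream can therefore spend all its volume on keys that are just large enough to cause a failure. The standard Bloom filter calculation [1] shows what this costs.

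PROPOSITION 1. *Let $0<\epsilon<1$ and $k=\lceil1/\epsilon\rceil-1<N$. Under ideal hashing, there is a stream on which Ada-CMS exceeds the error allowed in (2) with probability at least $(1-e^{-k/w})^d$. Consequently, (2) requires $dw\ge k\ln(1/\delta)/\ln^22$.*

PROOF. Put $k$ equal counts at one time, and query an absent item at that time. Each count exceeds $\epsilon W/f(t)$. Each row independently has a collision with probability $1-(1-1/w)^k\ge1-p$, where $p=e^{-k/w}$. This proves the first claim. For the second,
$$\ln\frac1\delta\le d\ln\frac1{1-p}=\frac{dw}{k}\ln\frac1p\ln\frac1{1-p}\le\frac{dw}{k}\ln^22.\qquad\square$$

**2. Confidence does not adapt.** All times share one depth, even if old counts need less confidence than recent ones.

### 2.4 Related Ideas

Random multipliers with a minimum-of-ratios estimator appear in the max-stable sketches of Stoev and Taqqu [15] and in the work of Li, Zhang and Zhang [8]. The latter is the closest earlier linear construction. It uses a dense matrix of independent skewed $\alpha$-stable entries, with $\alpha\le1/2$. Its size is proportional to $\sum_jc_j^\alpha$, which cannot be bounded in terms of the volume alone. Variable increments have also been used to reduce false positives in counting Bloom filters [13], and weighted Bloom filters [2] vary the number of hash functions between keys. Ting [16] improves the CMS estimator while leaving its counters unchanged.

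Lower bounds for heavy hitters that match CMS up to constant factors are known [7]. Price and Woodruff [11] prove lower bounds for sparse recovery by limiting the information carried by each measurement under Gaussian noise. We follow that general plan with a nonnegative input for which the information can be computed exactly. We know of no earlier determination of the leading constant for (2).

## 3. OUR PROPOSAL: SIMPLEX PRE-EMPHASIS

### 3.1 Short Detour: Markov's Inequality with a Random Threshold

Let $Z\ge0$, and let $U$ be uniform on $[0,1]$ and independent of $Z$. Then
$$\Pr[Z>Uz]=\mathbb E\min(1,Z/z)\le\mathbb EZ/z.$$
Thus Markov's bound survives when the threshold is lowered at random. This is the randomized Markov inequality of Ramdas and Manole [12]; see also Huber [6].

Consider a sketch with one row, and give every key its own uniform gain. The gain of the queried key lowers the amount of noise it can tolerate, but by the inequality above this leaves the bound unchanged. The gains of the other keys halve the expected noise. The error bound is therefore halved.

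With $d$ rows, the argument uses two properties of the gain vector: the maximum of its density and the mean of its coordinates. A simplex has more volume than a cube with the same coordinate means, so dependent gains give a better bound than independent ones.

### 3.2 Simplex Ada-CMS

Let
$$S_d=\{g\in\mathbb R_{\ge0}^d:\ g_1+\dots+g_d\le1\}.$$
Each key $j$ receives a uniform point $G(j)\in S_d$. These points are mutually independent and independent of $h_1,\dots,h_d$, which remain only pairwise independent. To generate $G(j)$, hash $j$ to $d+1$ exponential variables and divide the first $d$ by the sum of all of them.

**Algorithm 1** *Simplex Ada-CMS*

> **Input:** a positive function $f$, depth $d$, width $w$
> $M\leftarrow$ the $d\times w$ zero array
>
> **Update** key $j=(i,t)$ by $\Delta$:
> for $r=1,\dots,d$, add $f(t)\,G_r(j)\,\Delta$ to $M(r,h_r(j))$
>
> **Query** key $j=(i,t)$:
> return $\displaystyle\hat c_j=\min_r\frac{M(r,h_r(j))}{f(t)\,G_r(j)}$

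The sketch is linear. It supports merging, late updates, and deletions that leave the counts nonnegative.

#### 3.2.1 Analysis

For $\delta\le1/e$, define
$$D(\delta)=\left\lceil\ln\tfrac1\delta+\tfrac12\ln\ln\tfrac1\delta+2\right\rceil.$$
For $d=D(\delta)$ we have $d-\frac12\ln d\ge\ln(1/\delta)+1$. Stirling's upper bound then gives
$$d!/d^d\le e\sqrt d\,e^{-d}\le\delta.\tag{3}$$

THEOREM 1. *With independent gain vectors, Algorithm 1 never underestimates. For every stream, every key $j=(i,t)$ and every $z>0$,*
$$\Pr[\hat c_j-c_j>z]\le\left(\frac{\gamma_d\,W}{wf(t)z}\right)^d.\tag{4}$$
*In particular, for $\delta\le1/e$, the choices $w=\lceil1/\epsilon\rceil$ and $d=D(\delta)$ give the $(\epsilon,\delta)$ guarantee.*

**Intuition Behind the Proof:** The query fails when its gain vector lies in a box whose sides are proportional to the noise in the $d$ rows. The volume of that box is a product, so its expectation can be bounded without knowing how the stream is divided among keys.

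PROOF. For a key $a=(i',t')$, put $y_a=f(t')c_a$. The noise in row $r$ is
$$Z_r=\sum_{a\ne j}y_a\,G_r(a)\,\mathbb 1[h_r(a)=h_r(j)].$$
Hence
$$\hat c_j-c_j=\min_r\frac{Z_r}{f(t)G_r(j)}\ge0.$$
The error exceeds $z$ exactly when $G_r(j)<Z_r/(f(t)z)$ for all $r$. The vector $G(j)$ is independent of $(Z_1,\dots,Z_d)$, and its density is at most $d!$. Therefore
$$\Pr[\hat c_j-c_j>z]\le\frac{d!}{(f(t)z)^d}\,\mathbb E\prod_{r=1}^dZ_r.\tag{5}$$

The hash functions of different rows are independent, so expanding the product gives
$$\mathbb E\prod_rZ_r=w^{-d}\sum_{a_1,\dots,a_d\ne j}y_{a_1}\cdots y_{a_d}\;\mathbb E\prod_rG_r(a_r).$$
The last expectation factors over the distinct keys among $a_1,\dots,a_d$. If a key $a$ occurs in the set of rows $R$, the Dirichlet integral gives
$$\mathbb E\prod_{r\in R}G_r(a)=\frac{d!}{(d+|R|)!}\le(d+1)^{-|R|}.\tag{6}$$
Thus $\mathbb E\prod_rZ_r\le\big(W/((d+1)w)\big)^d$, and (5) yields (4).

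For the last claim, take $z=\epsilon W/f(t)$. The right side of (4) is at most $d!/(d+1)^d$, which is at most $\delta$ by (3). □

**Remarks on Theorem 1:** Bound (4) is bound (1) with $W$ replaced by $\gamma_dW$. The AM–GM inequality gives $\gamma_d\le1/2$, and Stirling's formula gives $\gamma_d\to1/e$. Taking $f\equiv1$ answers the first part of our question.

The improvement concerns the worst case over streams. We do not claim a smaller error on every individual stream. Indeed, for $d=1$ the mean error can be infinite. For $d\ge2$, integrating (4) bounds the mean error by $\frac d{d-1}\gamma_dW/(wf(t))$, which is below the usual bound $W/(wf(t))$.

**Dealing with Precision:** Small integer gains suffice. Fix an integer $P\ge1$ and use $G'_r=\lceil P(d+1)G_r\rceil$ for updates and queries. Then
$$P(d+1)G_r\le G'_r\le P(d+1)G_r+1.$$
The left inequality shows that (5) holds for the new noise, with $z$ replaced by $P(d+1)z$ on its right side. The right inequality, after expanding the product and applying (6), gives $\mathbb E\prod_{r\in R}G'_r\le(P+1)^{|R|}$.

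Hence (4) holds with $(1+1/P)\gamma_d$ in place of $\gamma_d$, and each counter needs at most $\lceil\log_2(P(d+1))\rceil$ extra bits. For $d=4$ and $P=12$, six extra bits per counter give a factor below $0.48$.

#### 3.2.2 Comparison with Ada-CMS

Proposition 1 shows that a sharper analysis of Ada-CMS could not give the same result. For example, let $d=4$ and $w=10/\epsilon$, with $\epsilon$ small. Ada-CMS fails with probability about $8.2\times10^{-5}$ on the stream of Proposition 1. Algorithm 1 fails with probability at most $24/50^4<3.9\times10^{-6}$ on every stream.

### 3.3 Time Adaptive Confidence

A *specification* assigns to each time a volume bound $V_t$, a tolerance $\tau_t$ and a failure probability $\delta_t$. A sketch *meets* it if
$$\Pr[c_i^t\le\hat c_i^t\le c_i^t+\tau_t]\ge1-\delta_t$$
for every key, whenever $C^s\le V_s$ for all $s$. Requiring two-sided error $\pm\tau_t/2$ is equivalent, by shifting the estimate. We write $k_t=V_t/\tau_t$.

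To vary the depth with time, we use a single table of $m$ counters. Set
$$d_t=D(\delta_t),\qquad f(t)=d_t/\tau_t.$$
A key $j=(i,t)$ receives $d_t$ independent uniform locations $h_r(j)$ and an independent uniform vector $G(j)\in S_{d_t}$. An increment $\Delta$ adds $f(t)G_r(j)\Delta$ at location $h_r(j)$ for each $r$. A query divides each of the key's counters by the key's total gain in that counter, and returns the minimum.

THEOREM 2. *Suppose all $\delta_t\le1/e$. Under ideal hashing, this sketch never underestimates, and it meets the specification whenever*
$$m\ge\sum_tk_tD(\delta_t).$$

PROOF. Fix $j=(i,t)$, write $d=d_t$, and condition on the locations and gains of all other keys. Let $Z_1,\dots,Z_m\ge0$ be their contributions to the counters. The coordinates of each gain vector sum to at most one, so
$$\sum_bZ_b\le\sum_sf(s)V_s\le m.$$
The error lies between $0$ and $\min_rZ_{h_r(j)}/(f(t)G_r(j))$. It can exceed $\tau_t$ only if $G_r(j)<Z_{h_r(j)}/d$ for all $r$. This event has probability at most
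$$\frac{d!}{d^d}\,\mathbb E\prod_rZ_{h_r(j)}=\frac{d!}{d^d}\Big(\frac1m\sum_bZ_b\Big)^d\le\delta_t,$$
by (3). □

## 4. OPTIMALITY AMONG LINEAR SKETCHES

We now allow an arbitrary linear sketch. It may be designed for the specification and may treat different times in unrelated ways. This includes the state of Hokusai at any fixed moment.

THEOREM 3. *Let $0<\xi<1/5$. Suppose that, for every $t$,*
$$k_t\ge6\xi^{-2}\ln(T/\xi),\qquad\delta_t\le e^{-3},\qquad N\ge\frac{k_t}{\xi\delta_t}.$$
*Every linear sketch that meets the specification on nonnegative real-valued streams has*
$$m\ge(1-5\xi)\sum_tk_t\Big(\ln\frac1{\delta_t}-3\Big).$$

**Intuition Behind the Proof:** We use a random stream whose distribution is unchanged if we shrink all counts by $e^{-\eta}$ and then add about $\eta k_t$ new increments of size about $\tau_t$ at each time $t$. Shrinking lowers the differential entropy of $m$ linearly independent counters by exactly $m\eta$, whatever the matrix. The counters therefore carry $m\eta$ nats about the new increments. Recognizing one increment with false positive rate $\delta_t$ takes about $\ln(1/\delta_t)$ nats.

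### 4.1 A Self-Similar Stream

Let $u_1<u_2<\cdots$ be a Poisson process of rate $\theta$ on $(0,\infty)$, and put
$$X=\sum_ne^{-u_n}.$$
This is the generalized Dickman distribution with parameter $\theta$; see [10]. We need four standard properties. Below, $\mathsf h$ denotes differential entropy and $I$ denotes mutual information, both in nats [4].

**(P1) Concentration.** We have $\mathbb EX=\theta$, and parameters add under independent sums. For $s\ge0$, convexity gives
$$\mathbb Ee^{sX}=\exp\Big(\theta\int_0^\infty\big(e^{se^{-u}}-1\big)\,du\Big)\le\exp\big(\theta(e^s-1)\big).$$
Hence the Poisson Chernoff bound applies: $\Pr[X>(1+\xi)\theta]\le e^{-\xi^2\theta/3}$ for $0<\xi\le1$.

**(P2) Self-similarity.** Splitting the process at $\eta>0$ gives
$$X=J+e^{-\eta}X',\qquad J=\sum_{u_n\le\eta}e^{-u_n},$$
where $X'$ has the law of $X$ and is independent of $J$. Let $B=\mathbb 1[J>0]$. Then $\Pr[B=1]=1-e^{-\theta\eta}$, and $B=1$ implies $X\ge e^{-\eta}$.

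**(P3) First point.** We have $X=e^{-u_1}(1+X'')$, where $X''$ has the law of $X$ and is independent of $u_1$. So, conditional on $B=1$, the variable $X$ is at most one plus an unconditioned copy of $X$.

**(P4) Finite entropy.** The variable $e^{-u_1}$ has density $\theta v^{\theta-1}$ on $(0,1)$, whose entropy is finite. By (P3), $X$ has a density and
$$\mathsf h(X)\ge\mathsf h(X\mid X'')\ge\mathsf h(e^{-u_1})>-\infty.$$
Since $X$ has finite variance, $\mathsf h(X)<\infty$.

LEMMA 1. *Let $c_j=b_jX_j$, where the $b_j$ are positive constants and the $X_j$ are independent Dickman variables with arbitrary positive parameters. Define $B_j$ by (P2), with a common $\eta$. For every fixed real matrix $A$,*
$$\sum_jI(B_j;Ac)\le\eta\,\operatorname{rank}A.$$

PROOF. Deleting dependent rows loses no information, so assume that $A$ has $r\ge1$ linearly independent rows. Put $Y=Ac$.

We first check that $\mathsf h(Y)$ is finite. Choose a set $R$ of $r$ columns such that $A_R$ is invertible. Conditioning on the coordinates outside $R$ shows that $Y$ has a density and that
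$$\mathsf h(Y)\ge\ln|\det A_R|+\sum_{j\in R}\mathsf h(c_j)>-\infty.$$
Finite covariance gives $\mathsf h(Y)<\infty$.

Let $\mathbf J=(b_jJ_j)_j$. By (P2), $Y=A\mathbf J+e^{-\eta}Y'$, where $Y'$ has the law of $Y$ and is independent of $\mathbf J$. Therefore
$$I(\mathbf J;Y)=\mathsf h(Y)-\mathsf h(e^{-\eta}Y')=r\eta.$$
The $B_j$ are independent and are functions of $\mathbf J$. Hence
$$\sum_jI(B_j;Y)\le I\big((B_j)_j;Y\big)\le r\eta.\qquad\square$$

### 4.2 Analysis

PROOF OF THEOREM 3. Append $T$ rows to the sketch that record $C^1,\dots,C^T$. Let $Y$ be the resulting vector of $m+T$ counters.

*The stream.* Put
$$K_t=\frac{k_t}{(1+2\xi)^2},\qquad\theta_t=\frac{K_t}{N}.$$
For $j=(i,t)$, let $c_j=(1+2\xi)\tau_tX_j$, where the $X_j$ are independent Dickman variables with parameter $\theta_t$. Since $(1+2\xi)^2<2$, we have $K_t\ge3\xi^{-2}\ln(T/\xi)$. In particular, $\xi K_t\ge1$. Take $\eta>0$ small enough that
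$$e^{-\eta}(1+2\xi)>1+\xi.$$

Call the stream *admissible* if $C^s\le V_s$ for all $s$. Equivalently, $\sum_iX_{(i,s)}\le(1+2\xi)K_s$ for all $s$.

*The tests.* For $j=(i,t)$, let $F_j=1$ if the stream is admissible and $\hat c_j>(1+\xi)\tau_t$. Otherwise let $F_j=0$. This is a function of $Y$ and the sketch's randomness. Define
$$\alpha_j=\Pr[F_j=1\mid B_j=1],\qquad\beta_j=\Pr[F_j=1].$$

If $F_j=1$, then either $c_j>\xi\tau_t$, or the estimate fails on an admissible stream. By Markov's inequality and the assumption on $N$,
$$\beta_j\le\frac{(1+2\xi)\theta_t}{\xi}+\delta_t\le2\delta_t.\tag{7}$$

Now condition on $B_j=1$. By (P3), each sum $\sum_iX_{(i,s)}$ is at most one plus a Dickman variable with parameter $K_s$. Since $1\le\xi K_s$, property (P1) bounds the probability of an inadmissible stream by
$$\sum_se^{-\xi^2K_s/3}\le\xi.$$
Also, $c_j>(1+\xi)\tau_t$ by (P2). So a successful estimate on an admissible stream gives $F_j=1$. The sketch's randomness is independent of the stream, and therefore
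$$\alpha_j\ge(1-\xi)(1-\delta_t).\tag{8}$$

*Counting information.* The quantity $I(B_j;F_j)$ is the average, over $B_j$, of the divergence of the conditional law of $F_j$ from its unconditional law. Keeping only the term $B_j=1$ gives
$$I(B_j;F_j)\ge(1-e^{-\theta_t\eta})\Big(\alpha_j\ln\frac1{\beta_j}-\ln2\Big).\tag{9}$$
Let $\omega$ denote the sketch's randomness. By data processing and independence, $I(B_j;F_j)\le I(B_j;Y\mid\omega)$. Applying Lemma 1 for each $\omega$ gives
$$\sum_jI(B_j;F_j)\le(m+T)\eta.\tag{10}$$

Substitute (7) and (8) into (9), sum over $j$, divide by $\eta$, and let $\eta\to0$. We obtain
$$m+T\ge\sum_tK_t\Big((1-\xi)(1-\delta_t)\ln\frac1{2\delta_t}-\ln2\Big).$$
Since $\delta\ln\frac1{2\delta}\le\frac1{2e}$ and $\xi<1/5$, each bracket is at least $(1-\xi)(\ln(1/\delta_t)-2)$. Moreover, $T\le\sum_t(1-\xi)K_t$. Hence
$$m\ge\frac{1-\xi}{(1+2\xi)^2}\sum_tk_t\Big(\ln\frac1{\delta_t}-3\Big).$$
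The first factor is at least $1-5\xi$, and every summand is nonnegative. □

COROLLARY 1. *The least number of counters in a linear sketch of nonnegative real-valued streams is as follows.*

*(a) To meet a specification, it is $(1+o(1))\sum_tk_t\ln(1/\delta_t)$, provided $\max_t\delta_t\to0$, $\min_tk_t/\ln(2T)\to\infty$ and $N\ge\max_tk_t^2/\delta_t$.*

*(b) For the $(\epsilon,\delta)$ guarantee, with any $f$ and $T$, it is $(1+o(1))\,\epsilon^{-1}\ln(1/\delta)$, provided $\epsilon,\delta\to0$ and $N\ge1/(\epsilon^2\delta)$.*

*(c) For $T=1$, to have $c_j\le\hat c_j\le c_j+\epsilon\|c\|_1$ for all items simultaneously with probability $1-p$, it is $(1+o(1))\,\epsilon^{-1}\ln N$, provided $\epsilon,p\to0$ and $\ln(1/(\epsilon p))=o(\ln N)$.*

PROOF. (a) Combine Theorems 2 and 3, with $\xi=(\min_tk_t/\ln(2T))^{-1/3}$.

(b) Theorem 1 gives the upper bound. On streams supported at a single time, (2) implies the specification $V=1$, $\tau=\epsilon$. Apply Theorem 3 with one time step and $\xi=\epsilon^{1/3}$.

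(c) For the upper bound, use Theorem 1 with $\delta=p/N$. For the lower bound, use the stream and tests from (b), but set all tests to zero if more than $1/(\xi\epsilon)$ of them equal one.

When the stream is admissible and all estimates succeed, a positive test implies $c_j>\xi\epsilon$, so this rule is not triggered. Thus $\alpha_j\ge(1-\xi)(1-p)$ and $\sum_j\beta_j\le1/(\xi\epsilon)$. Now (9), (10) and Jensen's inequality give
$$m+1\ge K_1\big((1-\xi)(1-p)\ln(\xi\epsilon N)-\ln2\big)=(1-o(1))\,\epsilon^{-1}\ln N.\qquad\square$$

**Remarks:** In the regime of part (a), time $t$ costs $(V_t/\tau_t)\ln(1/\delta_t)$ counters, and the costs add. One table with emphasis $f(t)\approx\ln(1/\delta_t)/\tau_t$ attains the sum. Appendix A extends the lower bound in (b) to integer matrices on integer streams of unrestricted length.

## 5. RANGE QUERIES

The improvement carries over to the dyadic method of [3, 14]. For each level $\ell$, keep one copy of Algorithm 1 whose keys are pairs $(i,L)$, where $L$ is a dyadic time interval of length $2^\ell$. Give each interval an emphasis $f(L)$, and let $W_L$ be the emphasized volume of the sketch at its level. A time range splits into a set $\mathcal L$ of $O(\log T)$ dyadic intervals, and we add their estimates.

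THEOREM 4. *Let $\delta\le1/e$, $w=\lceil1/\epsilon\rceil$ and $d=D(\delta)$. The range estimate is never too small. With probability at least $1-\delta$, its error is at most*
$$\frac d{d-1}\,\epsilon\sum_{L\in\mathcal L}\frac{W_L}{f(L)}.$$

PROOF. Let $E_L\ge0$ be the error for interval $L$, and put $\mu_L=\epsilon W_L/f(L)$. By (3) and (4), $\Pr[E_L>v]\le\delta(\mu_L/v)^d$.

Let $H$ be the event $\sum_LE_L>z$, and suppose it has probability $p>0$. Then
$$zp\le\sum_L\mathbb E[E_L\mathbb 1_H]\le\sum_L\int_0^\infty\min\{p,\delta(\mu_L/v)^d\}\,dv=\frac d{d-1}\,p\Big(\frac\delta p\Big)^{1/d}\sum_L\mu_L.$$
Taking $z=\frac d{d-1}\sum_L\mu_L$ gives $p\le\delta$. □

We make no optimality claim for range queries.

## 6. CONCLUSIONS

Pre-emphasis across time redistributes the error of a Count-Min sketch. Random pre-emphasis across rows lowers its worst-case bound at every time, by a factor approaching $e$. Together they attain the optimal leading constant among linear sketches, for small errors, small failure probabilities and large universes.

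Our results are worst-case guarantees, and we have not evaluated the method on real workloads. The analysis also assumes independent gain vectors. We leave open how little independence suffices, and what the best factor is at each fixed depth.

## APPENDIX

## A. INTEGER STREAMS

The lower bound in Corollary 1(b) does not depend on having fractional counts. Quantitative transfers from real to integer inputs are developed in [5]. For streams of unrestricted length, a limiting argument suffices.

PROPOSITION 2. *The lower bound in Corollary 1(b) also holds for sketches with integer matrices that satisfy (2) on all nonnegative integer streams, of any total volume.*

PROOF. Use the random vector $c$ from the proof of Theorem 3, with one time step, $V=1$ and $\tau=\epsilon$. Fix $\eta$ as there, and let $A$ include the appended row of ones.

For a large integer $Q$, let $x=\lfloor Qc\rfloor$ coordinatewise. Consider the test that accepts if $\|x\|_1\le Q$ and $\hat x_j>(1+\xi)\epsilon Q$. We have $x\le Qc$. Also, once $Q$ is large, $B_j=1$ implies $x_j>(1+\xi)\epsilon Q$. Hence this test satisfies (7) and (8). It remains to simulate its input $Ax$ from $Ac$.

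Fix $A$. The set $\Lambda=A\mathbb Z^N$ is a lattice in the column space of $A$. Let $\rho$ round down the coordinates of a vector in a basis of $\Lambda$, so that $\rho(\lambda+y)=\lambda+\rho(y)$ for $\lambda\in\Lambda$. Let $U$ be uniform on $[0,1)^N$ and independent of $c$.

The vector $c$ has a density, both unconditionally and given $B_j=1$. In either case, the following hold as $Q\to\infty$.

1. The laws of $Qc$ and $x+U$ are at total variation distance $o(1)$, because the averages of a density over a shrinking grid converge to it in $L^1$.

2. We have $\rho(A(x+U))=A(x+v)$, where the integer vector $v$ depends only on $U$ and can be chosen from a fixed finite set.

3. The laws of $x+v=\lfloor Q(c+v/Q)\rfloor$ and $x$ are at total variation distance $o(1)$, by continuity of translation in $L^1$.

Thus the laws of $\rho(QAc)$ and $Ax$ are at distance $o(1)$. By dominated convergence, this remains true on average over $A$.

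Applying the test to $\rho(QAc)$ gives a function of $Ac$ and the sketch's randomness that satisfies (7) and (8) up to $o(1)$. Inequalities (9) and (10) apply to it. Letting $Q\to\infty$ and then $\eta\to0$ completes the proof as before. □
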